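# Maximal Independent Sets in Finite-State Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The stone age model of Emek and Wattenhofer describes networks of identical randomized finite automata that count their neighbors only up to a constant. Since 2013, the time such a network needs to find a maximal independent set has been known to lie between $\Omega(\log n)$ and $O(\log^2 n)$. We show that neither bound is tight. For every $\varepsilon>0$ there is a stone age protocol that finishes in $O(\log^{1+\varepsilon}n)$ rounds with high probability. Conversely, every protocol with $k$ states needs $\Omega(\log n\,(\log n/\log\log n)^{1/k})$ rounds. The optimal exponent is therefore $1$, and no protocol attains it. The lower bound adapts the saturation argument behind zero-one laws for graph neural networks. It also holds when the transition rule changes from round to round, and in that setting we show that the optimal exponent for $k$ states is $1+\Theta(1/k)$.

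## 1 Introduction

Finding a maximal independent set (MIS) is a basic symmetry-breaking task in distributed computing, and one that developing tissues also perform [2]. Processors with enough memory solve it in $O(\log n)$ rounds [4, 22], even if they communicate only by beeping [20]. To model cells and very small devices, Emek and Wattenhofer [14] introduced the *stone age* model, in which every node runs one fixed finite automaton. They gave an MIS protocol that takes $O(\log^2 n)$ rounds. How much of the extra logarithmic factor is the price of finite memory?

Our starting point is the zero-one law of Adam-Day, Iliant and Ceylan [1] for graph neural networks (GNNs) with sum aggregation. They show that on a large random graph, concentration drives an eventually constant non-linearity into saturation. Layer after layer, all nodes then receive the same signal, and random features fail to tell them apart. An automaton that counts up to a constant saturates in the same way, since it sums one-hot messages and clips the result.

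We apply this idea at every scale of a recursively built graph. To escape saturation at a given scale, a protocol needs a state of just the right rarity. It must supply these states in order of *increasing* frequency, whereas coin tosses naturally produce them in *decreasing* order. Reversing the order with finitely many states takes superlogarithmic time.

This obstruction also suggests an algorithm: keep a few nested random samples as checkpoints. We show that this achieves time $O(\log^{1+\varepsilon}n)$ on every graph, first with a global clock and then without one. The main text gives the constructions and key lemmas, and the appendices contain the full proofs.

## 2 Preliminaries

**Graphs.** Graphs are finite, simple and undirected, with $n$ nodes. We write $N(v)$ for the neighborhood of $v$, $d(v)$ for its degree, and $N[S]$ for the set $S$ together with its neighbors. Logarithms are to base two. *With high probability* means with probability $1-O(1/n)$.

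**Protocols.** A protocol has a set of $k$ states, a common initial state, a set of accepting states, and a threshold $b\geq1$. The *view* of a node records, for each state, the number of its neighbors in that state, truncated at $b$. In each round every node independently draws its next state from a distribution determined by its state and view. The protocol has *granularity* $\gamma\in(0,1)$ if all non-zero transition probabilities are at least $\gamma$.

**Uniform and layered protocols.** A *uniform* protocol uses one transition rule for all rounds and all graphs. In a *layered* protocol the rule may depend on $n$ and on the round, much as the weights of a GNN depend on the layer.

Uniform protocols are the synchronous form of the stone age model. Under the synchronous schedule, a stone age protocol is a uniform protocol whose states also record the last letter sent. Conversely, a uniform protocol using fair coins can be run in the original asynchronous model with a constant-factor slowdown [14, Theorems 3.1 and 3.4].

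**Luby steps.** In our algorithms a node is *undecided* until it or a neighbor *joins* the independent set. In a *Luby step* on a set $S$, each undecided node of $S$ tosses one coin per round until it throws tails. Its *rank* is the number of heads. It joins if its rank strictly exceeds those of its undecided neighbors in $S$, which it detects by seeing that they all stopped earlier. A step with *cap* $r$ forces toss $r+1$ to be tails.

## 3 Related work

The protocol of [14] is built from tournaments like the Luby step above. To our knowledge, its $O(\log^2 n)$ bound has not been improved on general graphs. Later work treats dynamic networks [13] and self-stabilization [12, 17], including the slowness of a particular two-state process [9].

The best lower bound we know for all stone age protocols is the $\Omega(\log n)$ bound for constant-size messages [23]. Lower bounds for the LOCAL model, now at $\Omega(\log n/\log\log n)$ [21], cannot exceed this. In the beeping model, stronger bounds are known under adversarial wake-up [3] and for algorithms with preset beeping probabilities [20]. Neither setting covers ours. The $O(\log n)$ beeping algorithm of [20] stores a probability at each node, and so uses unboundedly many states.

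Besides [1], arguments that track abundant states appear for single-hop beeping networks [18] and chemical reaction networks [11]. The trade-off behind our lower bound is analogous to checkpointing in reverse-mode differentiation [19] and to hash chain traversal [10].

Our sieve is a variant of the sparsification in [7]. Solving a sample first is familiar from random greedy MIS [8] and from [16]. Here the nodes cannot remember a random order, so we need a different argument that the sample is representative. To remove the clock we use the ideas of synchronizers [5], ruling sets [6], probabilistic counting [15] and unary counters stored in a population [18].

## 4 Round complexity of finite-state networks

### 4.1 Problem statement

**Definition 4.1.** A protocol *computes an MIS in time* $T(n)$ if, on every $n$-node graph, with high probability all nodes halt within $T(n)$ rounds and the accepting nodes form an MIS.

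We ask for which $\alpha$ this is possible with $T(n)=O(\log^\alpha n)$. Our lower bound does not require halting, and it applies even to protocols with a small constant probability of success.

### 4.2 Finite-state networks need superlogarithmic time

Let $H$ consist of a clique on $h^2$ *centers*, each with $h^2$ pendant leaves. It has $\Lambda=h^2(h^2+1)$ nodes.

**Definition 4.2.** The graph $G_h$ has node set $V(H)^h$. Two nodes are adjacent if, in the first coordinate where they differ, their entries are adjacent in $H$.

Thus $n=\Lambda^h$ and $h=\Theta(\log n/\log\log n)$.

**Theorem 4.3.** *For all $k$, $b$ and $\gamma$ there is $c>0$ such that the following holds as $h\to\infty$. Run any layered protocol with $k$ states, threshold $b$ and granularity $\gamma$ on $G_h$, and let*
$$T=c\log n\left(\frac{\log n}{\log\log n}\right)^{1/k}.$$
*With probability $1-o(1)$, there is no time $t\le T$ at which the accepting nodes form an MIS.*

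Fixing the first $h-j$ coordinates defines a *module* of height $j$. Fixing one more defines one of its $\Lambda$ *children*. A node outside a module is adjacent to all of it or to none of it. Each child is completely joined to some other child, because $H$ has no isolated nodes.

Suppose that every state present in a module occurs at least $b$ times in each child. Then all nodes of the module have the same view, so they take independent steps of one Markov chain. By concentration this persists until some state has a probability close to the reciprocal of the module's size. At that point we pass to a smaller module. We show that $T$ rounds do not exhaust the modules around a node, which gives the key lemma.

**Lemma 4.4.** *In the setting of Theorem 4.3, fix a node $v$. With probability $1-o(1)$, uniformly in $v$, at every time $t\leq T$ some neighbor of $v$ is in the same state as $v$.*

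Such a node cannot belong to an independent accepting set. The theorem follows because every MIS of $G_h$ contains almost all nodes.

### 4.3 Layered networks achieve almost logarithmic time

Fix a depth $\ell$ and an integer $R\ge1$. Put
$$D_j=2^{R^{j-1}},\qquad \Delta_j=2^{8R^j}.$$
Note that $\Delta_j=D_j^{8R}$ and $\Delta_{j-1}=D_j^8$.

**Definition 4.5.** The *sieve* of level $j$ and offset $i\in\{0,1,2\}$ acts on a set $S$. Initially the undecided nodes of $S$ are *free*. The exponent $e$ runs downwards through the positive integers $e\leq 8R+2$ with $e\equiv i \pmod 3$, and finally takes the value $0$. For each $e$, every free node is *selected* independently with probability $D_j^{-e}$. The selected nodes and their neighbors then cease to be free.

A node attempts selection by tossing $eR^{j-1}$ fair coins, one per round. Nodes selected at different exponents are never adjacent.

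**Definition 4.6.** The procedure $A_j(S)$ consists of $64R+1$ *iterations*.

- For $j=1$, an iteration is a Luby step on $S$ with cap $8R+1$.
- For $j\ge2$, an iteration has three *passes*, $i=0,1,2$. Pass $i$ applies the sieve of level $j$ and offset $i$ to $S$, and then runs $A_{j-1}$ on the set of all selected nodes.

**Theorem 4.7.** *For every $\ell$, some layered protocol with $O(\ell)$ states, threshold $1$ and fair coins computes an MIS in time $O(\log^{1+2/\ell}n)$.*

Together with Theorem 4.3, this shows that the optimal exponent for layered protocols with $k$ states is $1+\Theta(1/k)$ for large $k$.

The main difficulty is to show that solving a sample also decides most nodes outside it. We prove that inserting an undominated node into the sample usually changes nothing until that node itself joins. It follows that each iteration of $A_j$ reduces the number of edges by a power of $D_j$, apart from edges at nodes of degree above $\Delta_j$.

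**Lemma 4.8.** *Let $R$ be sufficiently large in terms of $\ell$, and let $j\le\ell$. On every graph, the expected number of nodes left undecided by $A_j$ is at most $5\sum_v d(v)^2/\Delta_j$.*

## 5 Networks without a clock

The procedure $A_\ell$ relies on an external schedule, since a finite automaton cannot count to $R$. We now let the network generate this schedule itself.

**Theorem 5.1.** *For every $\varepsilon>0$, some uniform protocol with threshold $2$ and fair coins computes an MIS in time $O(\log^{1+\varepsilon}n)$. It halts with probability one, and its output is always an MIS.*

The protocol tries $R=1,2,\ldots$ in turn. For each $R$ it elects well-separated *pacemakers*, each of which stores counters in $R$ of its neighbors. All pacemakers generate the same schedule, so a node may take its next instruction from any of them. Instructions travel in a pipeline, and a pacemaker that falls behind retires. Only nodes of small degree drop out before $R$ is large enough.

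**Lemma 5.2.** *Fix $\ell$ and let $R_*=\lceil(\log n)^{1/\ell}\rceil$. There is a uniform protocol with threshold $2$ that always builds an independent set and halts with probability one. With high probability, it halts within $O(\log^{1+5/\ell}n)$ rounds and leaves only nodes of degree at most $10\cdot2^{R_*}\ln n$ undecided.*

Locally synchronized Luby steps then decide the remaining nodes within the same time bound.

## 6 Limitations and outlook

Theorems 4.3 and 5.1 show that a stone age MIS protocol with time $O(\log^\alpha n)$ exists exactly when $\alpha>1$. The dependence of $\alpha$ on the number of states is tight only for layered protocols, because removing the clock costs many additional states. Our uniform protocol also uses threshold $2$, whereas that of [14] uses threshold $1$. We do not know whether this is necessary.

Both upper bounds assume a common initial state, and their constants are large. We make no claim about self-stabilization or performance at practical sizes. It would be interesting to see which other symmetry-breaking tasks are slowed by saturation in the same way.

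## A Proof of the lower bound

Throughout, $h$ is large in terms of $k$, $b$ and $\gamma$.

**Lemma A.1.** *Every MIS of $G_h$ has $(1-o(1))n$ nodes.*

*Proof.* An MIS of $H$ contains at most one center, and all leaves of the other centers. It therefore has at least $h^2(h^2-1)$ nodes.

The first coordinates of an MIS of $G_h$ form an MIS of $H$, and each non-empty fiber is an MIS of the corresponding child. By induction on the height, its size is at least
$$\big(h^2(h^2-1)\big)^h=n\left(1-\frac2{h^2+1}\right)^h=(1-o(1))n.\qquad\square$$

Call an integer $j$ *critical* for a probability vector $\mu$ if some coordinate of $\mu$ lies in the open interval $(\Lambda^{-j-1},\Lambda^{-j+2})$.

**Lemma A.2.** *There is $c'=c'(k,\gamma)>0$ with the following property. Let $\mu_0,\ldots,\mu_\tau$ be probability vectors on $k$ states with $\mu_{t+1}=\mu_t\Pi_t$, where each $\Pi_t$ is a stochastic matrix whose non-zero entries are at least $\gamma$. Suppose that $0\le t_h\le\dots\le t_1\le\tau$ and that each $j$ is critical for $\mu_{t_j}$. Then $\tau>c'h^{1+1/k}\log\Lambda$.*

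*Proof.* Suppose that $t\le t'$ and $\mu_{t'}(s')=x>0$. Write $x=\sum_s\mu_t(s)\Pi(s,s')$, where $\Pi=\Pi_t\cdots\Pi_{t'-1}$. The largest summand lies in $[x/k,x]$, and its factor $\Pi(s,s')$ lies in $[\gamma^{t'-t},1]$. Hence
$$\mu_t\text{ has a coordinate in }[x/k,\;x\gamma^{-(t'-t)}].\tag{1}$$

Put $\beta=\log_\Lambda(1/\gamma)$ and $K=2\beta(\tau+1)/h$. Choose $i\in\{0,\ldots,h-1\}$ to maximize $\beta t_{h-i}-Ki$. The maximum is non-negative, so $i\le h/2$. For each integer $1\le d\le h/2-1$, maximality gives
$$\beta(t_{h-i-d}-t_{h-i})\le Kd.$$

Apply (1) with $t=t_{h-i}$ and $t'=t_{h-i-d}$, using $k\leq\Lambda$. We find that $\mu_{t_{h-i}}$ has a coordinate $y$ with
$$\log_\Lambda y+h-i\in\big(d-2,\;(K+1)d+2\big).$$

Let $a=\lceil K\rceil+5$. These intervals are pairwise disjoint for $d=1,a,\ldots,a^k$. There are only $k$ coordinates, so $a^k>h/2-1$. Thus $K=\Omega(h^{1/k})$, and the claim follows from $\tau+1=Kh/(2\beta)$. $\square$

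*Proof of Lemma 4.4.* Choose $c$ so that $T\le c'h^{1+1/k}\log\Lambda$. Let $M_j$ be the module of height $j$ containing $v$. We define an *idealized* execution, driven by the same random seeds as the real one, together with vectors $\mu_t$ and heights $j_t$.

Let $\mu_0$ be the point mass on the initial state, and put $j_{-1}=h$. Let $j_t$ be the largest integer $j\le j_{t-1}$ that is not critical for $\mu_t$. Put
$$S_t=\{s:\mu_t(s)\ge\Lambda^{-j_t+2}\}.$$
Every state outside $S_t$ has mass at most $\Lambda^{-j_t-1}$.

Provided that $j_t\ge1$, the idealized view of a node $u$ at time $t$ is formed as follows. Count the neighbors of $u$ outside $M_{j_t}$ as usual. If $u$ has a neighbor in $M_{j_t}$, add $b$ to the count of every state in $S_t$. Then truncate at $b$. All nodes of $M_{j_t}$ have the same idealized view. This view determines a transition matrix $\Pi_t$, and we set $\mu_{t+1}=\mu_t\Pi_t$.

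*The heights stay positive.* Suppose that $j_\tau\le0$ for a first time $\tau\le T$. Each $j\in\{1,\ldots,h\}$ is critical at the first time the height falls below $j$. These times satisfy the hypothesis of Lemma A.2, contradicting the choice of $c$. So $j_t\ge1$ for all $t\le T$.

*The states in the module are independent.* Let $\mathcal F_t$ be generated by the values, at all times $t'\le t$, of $\mu_{t'}$, of $j_{t'}$, and of the idealized states outside $M_{j_{t'}}$. We claim that, given $\mathcal F_t$, the time-$t$ states in $M_{j_t}$ are independent with law $\mu_t$.

This is clear for $t=0$. All idealized views at time $t$ are $\mathcal F_t$-measurable, and hence so are $\mu_{t+1}$ and $j_{t+1}$. Given $\mathcal F_t$, the states of all nodes at time $t+1$ are therefore independent, and those in $M_{j_t}$ have law $\mu_{t+1}$. Revealing the states outside $M_{j_{t+1}}\subseteq M_{j_t}$ proves the claim for $t+1$.

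*The module is saturated.* Call time $t$ *saturated* if every node of $M_{j_t}$ has its idealized state in $S_t$, and every child of $M_{j_t}$ contains at least $b$ nodes in each state of $S_t$.

The first condition fails with probability at most $k/\Lambda$. Each count in the second is conditionally binomial with mean at least $\Lambda\ge2b$. By the Chernoff bound, the second condition fails with probability at most $k\Lambda\exp(-\Lambda/8)$. Since $T=O(h^2\log h)$ and $\Lambda\ge h^4$, all times $t\le T$ are saturated with probability $1-o(1)$.

At a saturated time, a node with a neighbor in $M_{j_t}$ is adjacent to an entire child. Every idealized view then equals the true view. On the event above the two executions therefore agree, by induction on $t$. Moreover, the state of $v$ lies in $S_t$, so it occurs in a child completely joined to $v$. $\square$

*Proof of Theorem 4.3.* By Lemma 4.4 and Markov's inequality, with probability $1-o(1)$ at least half of the nodes have a neighbor in their own state at every time $t\le T$. Whenever the accepting set is independent, it omits all of these nodes. By Lemma A.1 it is then not maximal. $\square$

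## B Proof of the upper bound for layered protocols

Throughout, $R$ is large in terms of $\ell$. The first lemma is the edge-counting argument of [23], applied to geometric ranks.

**Lemma B.1.** *Suppose that a graph has $m$ edges, of which at most $m^+$ have an endpoint of degree above $\Delta$. A Luby step with no cap, or with cap at least $\log(2\Delta)$, leaves in expectation at most $(11m+m^+)/12$ edges between undecided nodes.*

*Proof.* Let $uv$ be an edge with $d(u),d(v)\le\Delta$. Put $w=|N(u)\cup N(v)|$ and $p=2^{-\lceil\log w\rceil}$. The probability that $u$ has the strictly largest rank in $N(u)\cup N(v)$ is at least
$$p(1-p)^{w-1}\ge\frac1{6w}\ge\frac1{6(d(u)+d(v))}.$$
In that event $u$ joins and the $d(v)$ edges at $v$ disappear. For fixed $v$, these events are disjoint. Sum over both orientations of each such edge, noting that a disappearing edge is counted at most twice. At least $(m-m^+)/12$ edges disappear in expectation. $\square$

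The schedule of $A_j$ does not depend on its input, so we may draw each node's coins in advance for every round. For a set $Y$ of nodes in a graph $F$, let $I(Y)$ be the set that joins in $A_j(Y)$. Let $U(Y)=V(F)\setminus N[I(Y)]$.

Call a node *quiet* if its coins would fail every selection attempt with a positive exponent, at every level of the call. There are polynomially many attempts in $R$, each succeeding with probability at most $2^{-R}$. A node is therefore quiet with probability at least $1/2$.

**Lemma B.2.** *Fix the coins. Suppose that $u\notin Y$ is quiet and $u\in U(Y)$. Then the nodes of $Y$ behave identically in $A_j(Y)$ and $A_j(Y\cup\{u\})$, up to and including the choice of joining nodes in the Luby step where $u$ joins. If $u$ never joins, they behave identically throughout.*

*Proof.* We use induction along the schedule. In a sieve, $u$ can be selected only at exponent $0$. All free nodes are selected then anyway, so $u$ affects nobody. In a Luby step, the only way $u$ can affect which other nodes join is by stopping one of its neighbors. But no neighbor of $u$ joins in $A_j(Y)$. $\square$

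**Lemma B.3.** *Let $Y$ contain each node of $W\subseteq V(F)$ independently with probability $q$, independently of the coins. For every node $v$ and every $X\subseteq N(v)\cap W$,*
$$\mathbb E\big[\mathbf 1_{v\in U(Y)}\,|X\cap U(Y)|\big]\le\frac{2+3\,\mathbb E|X\cap Y\cap U(Y)|}{q}.$$
*The term $2$ may be omitted if $q=1$ or $X=\emptyset$.*

*Proof.* The last sentence is immediate. Put $z=\mathbb E|X\cap Y\cap U(Y)|$. For $u\in X$, let $E_u$ be the event that $u,v\in U(Y\setminus\{u\})$. The left side is at most $z+\sum_u\mathbb P(E_u)$.

The event $E_u$ is independent of the coins of $u$ and of whether $u\in Y$. Hence
$$\mathbb P(E_u)\le\frac2q\,\mathbb P(E_u,\ u\in Y,\ u\text{ quiet}).$$
On the event on the right, Lemma B.2 leaves two possibilities for the execution $A_j(Y)$. Either $u\in U(Y)$, or $u$ joins in a strictly earlier Luby step than any other neighbor of $v$. At most one $u$ has the latter property. Thus $\sum_u\mathbb P(E_u)\le2(1+z)/q$. $\square$

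*Proof of Lemma 4.8.* We use induction on $j$. Let $m_0$ be the initial number of edges, and let $m^+$ be the number that initially have an endpoint of degree above $\Delta_j$. Let $m_r$ count the edges between undecided nodes after $r$ iterations. We will show that
$$\mathbb E\,m_{64R}\le m_0/\Delta_j+2m^+.\tag{2}$$

This suffices. A node with no undecided neighbor passes through every sieve and joins in the next iteration, so at most $2m_{64R}$ nodes end undecided. Moreover, $m_0\le\frac12\sum_vd(v)^2$ and $m^+\le\sum_vd(v)^2/\Delta_j$.

For $j=1$, inequality (2) follows from Lemma B.1, because $(11/12)^8<1/2$.

Let $j\ge2$ and $D=D_j$. Condition on the graph $F$ of undecided nodes at the start of an iteration. Let $m$ be its number of edges, and let $d$ now denote degrees in $F$. Direct each edge towards an endpoint of larger degree, breaking ties arbitrarily. At most $m^+$ edges have a tail of degree above $\Delta_j$. Give every other tail $u$ the *target exponent*
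$$e(u)=\max\{0,\lfloor\log_Dd(u)\rfloor-1\}\in\{0,\ldots,8R-1\}.$$
Then $d(u)+1\le D^{e(u)+2}$, and $D^{e(u)+1}\le d(u)$ if $e(u)\ge1$.

For each such exponent $e$, consider the pass with offset $e\bmod3$. Let $W_e$ be the free set when that pass reaches $e$, and let $Y_e\subseteq W_e$ be the set then selected. Put $q=D^{-e}$.

Define $I$ and $U$ using the coins of this pass's call to $A_{j-1}$. No edge joins $Y_e$ to the other selected nodes, so all of $I(Y_e)$ joins in the actual call. Every node still undecided after the pass therefore lies in $U(Y_e)$.

*Step 1: tails that are not free.* Suppose that $u$ has target $e$ and is undecided when the pass begins. It misses $W_e$ only if it or a neighbor was selected earlier in the sieve. This has probability at most
$$D^{e+2}\sum_{r\ge1}D^{-e-3r}\le2/D.$$
Such tails account for at most $2m/D$ surviving edges in expectation.

*Step 2: the sample is almost solved.* Suppose that a node $x$ has $f$ free neighbors at the preceding exponent $e+3$. It lies in $W_e$ with probability at most $(1-q/D^3)^f$. Since $f(1-p)^f\le1/p$,
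$$\mathbb E\big[\mathbf 1_{x\in W_e}|N(x)\cap W_e|\big]\le D^3/q.$$
Summing over ordered adjacent pairs $(x,y)$ gives
$$\mathbb E\sum_{x\in Y_e}|N(x)\cap Y_e|^2\le\sum_{(x,y)}q^2\,\mathbb E\big[\mathbf 1_{x\in W_e}\big(1+q|N(x)\cap W_e|\big)\big]\le4mq^2D^3.$$
Apply the induction hypothesis to $F[Y_e]$. Since $\Delta_{j-1}=D^8$, we obtain
$$\mathbb E|Y_e\cap U(Y_e)|\le20mq^2D^{-5}.\tag{3}$$

*Step 3: tails that are free.* Condition on $W_e$. For each $v$, apply Lemma B.3 with $X$ the set of in-neighbors of $v$ in $W_e$ that have target $e$. This bounds the expected number of surviving edges from $X$ to $v$. We sum the two terms of the bound separately.

The term $2/q=2D^e$ arises only if $e\ge1$ and $D^{e+1}\le d(v)$. Its sum over $e$ is at most $4d(v)/D$, and its total is at most $8m/D$.

A node with target $e$ belongs to at most $D^{e+2}$ of the sets $X$. By (3), the second term contributes at most
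$$3D^e\cdot D^{e+2}\cdot20mD^{-2e}D^{-5}=60m/D^3$$
for each $e$. Its total is at most $480Rm/D^3\le m/D$.

Altogether, $\mathbb E\,m_{r+1}\le(11/D)\,\mathbb E\,m_r+m^+$. Since $11/D\le D^{-1/2}\le1/2$ and $\Delta_j=D^{8R}$, this proves (2). $\square$

*Proof of Theorem 4.7.* Run $A_\ell$ on all nodes with $R=\lceil(\log n)^{1/\ell}\rceil$. The joining nodes are always independent. As $\Delta_\ell\ge n^8$, Lemma 4.8 shows that every node is decided with probability at least $1-5n^{-5}$.

The running times satisfy $T_1=O(R^2)$ and $T_j=O(R^{j+2}+RT_{j-1})$. Hence $T_\ell=O(R^{\ell+2})$.

An undecided node stores the deepest current call whose input contains it, together with a constant number of flags. The position in the schedule is supplied by the layered rule. Every test asks only whether some neighbor is in a given state, so threshold $1$ suffices. $\square$

## C Proof of the upper bound for uniform protocols

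We first show that global barriers can be used at no cost.

In a *phased protocol*, a node may *rest* or *halt*. Either action is a separate move that leaves its visible state unchanged. A halted node never moves again. A resting node waits until all nodes of the graph are resting or halted, whereupon a new *phase* begins and the resting nodes resume. A *chain* is a sequence of moves in strictly increasing rounds, with consecutive moves made by equal or adjacent nodes.

**Lemma C.1.** *Every finite-state phased protocol with a fixed rule can be simulated by a uniform protocol with the same threshold. The simulation takes at most as many rounds as there are moves in the longest chain. In particular, it is no slower than the phased execution.*

*Proof.* Label moves by pairs (phase, round within the phase), ordered lexicographically. Let $\operatorname{next}(v)$ be the label of the next move of $v$. It is $(i+1,1)$ if $v$ rests in phase $i$, and $\infty$ if $v$ has halted. In the simulation, $v$ moves whenever $\operatorname{next}(v)\le\operatorname{next}(u)$ for all neighbors $u$.

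The last move of any neighbor then always has label at most $\operatorname{next}(v)$. So the next labels of adjacent non-halted nodes differ in phase by at most one. If their phases agree, they differ in round by at most one. It suffices for a node to display both coordinates modulo $3$, whether it has halted, and its last two simulated states.

When $v$ moves, it reads the older state of each neighbor that is one round ahead in the same phase. It reads the current state of every other neighbor. This is also correct for resting and halted neighbors, whose last move changed nothing. The simulated view is obtained by adding truncated counts and truncating again.

Each move occurs one round after the last move with a smaller label in its closed neighborhood. Tracing these moves backwards gives a chain. $\square$

**Lemma C.2.** *Each of the following can be done in one phase, with threshold $2$.*

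1. *Given a set $L$, elect pacemakers in $L$ at pairwise distance at least $3$, with at least one in each component of $G[N[L]]$. With probability $1-O(n^{-10})$ this takes $O(\log n)$ rounds, and every node of $G[N[L]]$ is within distance $O(\log n)$ of a pacemaker in that graph.*
2. *Let each pacemaker* pick *one node from a flagged set of $s\ge1$ of its neighbors. A pick uses iterations of constant length, and needs more than $r$ of them with probability at most $s^22^{-r}$.*

*Proof.* For (1), all nodes of $L$ begin as candidates. In each iteration, a candidate with no other candidate within distance $2$ becomes a pacemaker and ceases to be a candidate. It can test this because each neighbor reports whether it is a candidate and whether it sees at least two. The remaining candidates toss coins. One with tails withdraws if a candidate within distance $2$ has heads. A node rests once its closed neighborhood contains no candidate.

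Two candidates within distance $2$ both survive an iteration with probability at most $1/2$. A union bound over pairs gives the time bound. A withdrawing candidate has a path of length at most $2$ in $G[N[L]]$ to a survivor of that iteration. Concatenating these paths leads to a pacemaker and gives the distance bound.

For (2), the flagged nodes toss coins for as long as their pacemaker sees at least two of them. If it reports that one has heads, those with tails withdraw. Each pair survives an iteration with probability at most $1/2$. No node is adjacent to two pacemakers, so different picks do not interfere. $\square$

**Lemma C.3.** *Let $L$ be a set of undecided nodes with pacemakers as in Lemma C.2(1). Suppose that each pacemaker has exactly $R$ marked neighbors, called its* cells. *Then one phase, whose rule does not depend on $R$, executes $A_\ell(L)$ with parameter $R$. If the distance bound of Lemma C.2(1) holds, the phase takes $O(R^{\ell+3}\log(2R)+\log n)$ rounds with probability $1-O(n^{-9})$.*

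*Proof.* The schedule of $A_\ell$ is a word over a finite alphabet of one-round instructions. It is generated by nested loops, each bounded by a fixed linear function of $R$ or by the current exponent. A fixed deterministic program can therefore print it using finitely many counters with values in $\{0,\ldots,R\}$. The operations are increments, decrements, and tests for $0$ and $R$. Padding with blanks, we let the program print one symbol per operation. There are $J=O(R^{\ell+3})$ symbols, ending with a stop symbol that needs no counter operation.

*Generating symbols.* A pacemaker represents a counter by the number of its cells carrying a corresponding flag. It performs tests by inspecting its view, and updates by picking a cell.

Let $X(p,t)$ be the time pacemaker $p$ would need for operation $t$, padded to be at least $3$. Each operation uses fresh coins, and the size of the set picked from is determined by $t$. These times are therefore independent. By Lemma C.2(2), each is stochastically dominated by $C(\log(2R)+Z)$, where $C$ is a constant and $Z$ is geometric with parameter $1/2$.

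*Spreading symbols.* Every node of $N[L]$ displays its latest symbol and the index of that symbol modulo $3$. It adopts the next symbol as soon as it sees it at a neighbor. An active pacemaker begins operation $t$ on obtaining symbol $t-1$. If it receives symbol $t$ strictly before finishing, it retires and only relays for the rest of the phase. Nodes rest after the stop symbol.

Let $\tau(v,t)$ be the time at which $v$ obtains symbol $t$, with $\tau(v,0)=0$. Let $\mathcal P_t$ be the set of pacemakers still active after symbol $t$. With distances taken in $G[N[L]]$, we claim that
$$\tau(v,t)=\min_{p\in\mathcal P_{t-1}}\big(\tau(p,t-1)+X(p,t)+\operatorname{dist}(p,v)\big).\tag{4}$$
Inductively, $\tau(\cdot,t-1)$ differs by at most one across each edge. The right side of (4) is thus at least $\tau(v,t-1)+3$. So symbol $t$ spreads without catching up with symbol $t-1$, which proves (4). Formula (4) in turn gives the same bound across edges for $\tau(\cdot,t)$.

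In particular, neighbors are never more than one symbol apart, so indices modulo $3$ suffice. A node executes instruction $t$ when it obtains it. By then its neighbors have executed instruction $t-1$, and none has executed instruction $t+1$. Displaying the last two simulated states therefore gives an exact simulation.

*Running time.* Fix $v$. For $t\ge2$, let $p_t$ be the minimizer in (4) for $\tau(v,t-1)$, with ties broken in a fixed order. The bound across edges shows that $p_t$ did not receive symbol $t-1$ early. Hence $p_t\in\mathcal P_{t-1}$ and
$$\tau(v,t-1)=\tau(p_t,t-1)+\operatorname{dist}(p_t,v).$$
So every component retains an active pacemaker, and (4) gives $\tau(v,t)\le\tau(v,t-1)+X(p_t,t)$. Taking $p_1$ to be a pacemaker nearest to $v$, we obtain
$$\tau(v,J)\le O(\log n)+\sum_{t=1}^JX(p_t,t).$$
The choice of $p_t$ depends only on the variables $X(\cdot,s)$ with $s<t$. The sum is therefore dominated by a sum of $J$ independent copies of $C(\log(2R)+Z)$. This is $O(J\log(2R)+\log n)$ with probability $1-n^{-10}$. A union bound over $v$ finishes the proof. $\square$

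*Proof of Lemma 5.2.* By Lemma C.1 it suffices to give a phased protocol. Initially every node holds a token, and $L_0$ is the set of all nodes. Epoch $R=1,2,\ldots$ is performed by the nodes of $N[L_{R-1}]$, while all others have halted. The value $R$ is not stored at any node.

1. **Thin.** Each node that still holds its token discards it with probability $1/2$. Let $L_R$ consist of the undecided nodes of $L_{R-1}$ that see a neighbor discard in this step.
2. **Elect.** Elect new pacemakers in $L_R$. Old and new pacemakers, and their cells, use separate flags.
3. **Hand over.** Each new pacemaker picks one neighbor as a cell. If $R>1$, repeat the following three phases until "done" is sent.
   - Each old pacemaker picks and releases one of its cells, if it has any.
   - It floods "more" through $N[L_{R-1}]$ if it released a cell, and "done" otherwise.
   - On "more", each new pacemaker picks one further neighbor as a cell.
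4. **Run.** Execute $A_\ell(L_R)$ using Lemma C.3.

A node of $L_R$ has seen a different neighbor discard in each of $R$ epochs. Its degree is thus at least $R$, so every pick in step 3 is possible. Inductively, each old pacemaker has $R-1$ cells. All of them therefore send the same signals, all participants agree on the current step, and each new pacemaker acquires exactly $R$ cells.

The joining nodes are always independent. Every phase ends with probability one, and $L_R$ is empty for $R\ge n$. Hence the protocol halts with probability one.

By Lemma 4.8, epoch $R_*$ decides all of $L_{R_*}$ with probability at least $1-5n^{-5}$. In that case $L_{R_*+1}$ is empty, and all nodes halt after epoch $R_*+1$. By Lemmas C.2 and C.3, with high probability these epochs take
$$\sum_{R\le R_*+1}O\big(R\log n+R^{\ell+3}\log(2R)\big)=O(\log^{1+5/\ell}n)$$
rounds.

Finally, draw in advance the epoch in which each token would be discarded. A node left undecided lies outside $L_{R_*}$, so for some $R\le R_*$ none of its neighbors drew $R$. For a node of degree $d$, this has probability at most $R_*\exp(-d\,2^{-R_*})$. A union bound over nodes of degree above $10\cdot2^{R_*}\ln n$ completes the proof. $\square$

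**Lemma C.4.** *There is a uniform protocol that halts with probability one and always outputs an MIS. On graphs with at most $n$ nodes and degrees at most $\Delta$, where $\Delta\geq2$, it takes $O(\log n\log^2\Delta)$ rounds with high probability.*

*Proof.* Perform one uncapped Luby step per phase, with decided nodes halting. By Lemma B.1, with high probability all nodes halt within $I=O(\log n)$ phases. By Lemma C.1 it remains to bound the chains in these phases.

Draw all ranks in advance, and let $g_i(v)$ be the rank of $v$ in phase $i$ plus $3$. This bounds the number of moves of $v$ in that phase: one to begin, the tosses, and one to rest or halt. These variables are independent, and $\mathbb P(g_i(v)\ge j)\le8\cdot2^{-j}$.

Call $(y,l)$ *$i$-reachable from $x$* if there is a sequence $x=x_0,x_1,\ldots,x_l=y$, with consecutive nodes equal or adjacent, such that $g_i(x_j)\ge j$ for $1\le j\le l$. We allow $l=0$. The moves of a chain in phase $i$ give such a sequence, starting from the node where the chain previously stood.

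Suppose that $l\ge1$. Let $u_1=x_1$, and let $j_1$ be its last position in the sequence. Let $u_2=x_{j_1+1}$, with last position $j_2$, and continue in this way. This produces a path of distinct nodes $u_1,\ldots,u_r=y$ and positions $j_1<\dots<j_r=l$, with $g_i(u_s)\ge j_s$. Summing over such paths and positions gives
$$\mathbb E\sum_{(y,l)\ i\text{-reachable from }x}2^{l/2}\le1+\sum_{l\ge1}8(\Delta+1)2^{-l/2}\prod_{j\ge1}\big(1+8(\Delta+1)2^{-j}\big)=2^{O(\log^2\Delta)}.$$

Let $\lambda$ be the length of the longest chain in the first $I$ phases. Since the phases use independent ranks,
$$\mathbb E\,2^{\lambda/2}\le n\,2^{O(I\log^2\Delta)}.$$
Markov's inequality gives $\lambda=O(\log n\log^2\Delta)$ with high probability. $\square$

*Proof of Theorem 5.1.* Take $\ell\ge5/\varepsilon$. Run the protocol of Lemma 5.2 as a first phase, with nodes resting where they would halt. As a second phase, run the protocol of Lemma C.4 on the undecided nodes. Lemma C.1 turns this into a uniform protocol. It halts with probability one and always outputs an MIS.

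With high probability the second phase starts on a graph with $\log\Delta=O(R_*+\log\log n)=O(R_*)$. The total time is then
$$O(\log^{1+5/\ell}n)+O(R_*^2\log n)=O(\log^{1+\varepsilon}n).\qquad\square$$
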